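# Precise Privacy Under Non-Gaussian Disturbances: When Undetectability Protects and When It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial encryption protects a confidential direction of a linear Gaussian system by making an unstable mode unobservable from the plaintext. This paper asks whether the protection survives when the disturbance is i.i.d. with finite variance but not Gaussian, and the eavesdropper may use any nonlinear estimator. The sensor noise remains Gaussian and is independent of the disturbance. First, suppose that no nonzero linear functional of the disturbance is discrete; no density is required. We prove that whenever the Kalman filter's directional mean-square error (MSE) grows exponentially, no estimator improves on it by more than a constant factor. Second, suppose that the disturbance and the initial state take finitely many values. For almost every plant, a single observable unstable mode then lets the eavesdropper track the entire state with bounded MSE, provided that the sensor noise is small. This holds even if the system is undetectable. Finally, for discrete disturbances of finite entropy and a known initial state, we give an entropy threshold below which the constant-factor guarantee fails for almost every plant at every noise level.

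## I. Introduction

Encrypting every measurement of a networked plant can be too expensive for a small sensor. Partial encryption reduces the cost by transforming the measurement linearly and encrypting only a few components [2]–[4]. Hu, Liu, Shang, and Shu [1] determined exactly which directions such a scheme protects. In a Gaussian system, the eavesdropper's directional MSE diverges if and only if the direction involves an unstable mode that is unobservable from the plaintext. For a plant with simple eigenvalues, one or two encrypted scalars therefore suffice, and the other unstable modes may remain visible.

That criterion comes from the Riccati equation. Without Gaussianity, the Riccati equation describes only the best affine estimator. It then bounds the eavesdropper's error from above, whereas privacy requires a bound from below. The distinction matters for plants driven by switched loads, relays, or quantized commands.

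Earlier work points in both directions. Entropy arguments give lower bounds for unstable systems whose disturbances have densities [5]. On the other hand, Sahai and Mitter [6] embed bits in a designed disturbance so that the state lies on a Cantor set, from which the bits can be decoded. Tree codes [7] and anytime codes [8] correct old errors fast enough to track an unstable process. Input recovery for scalar finite-input systems with quantized outputs is studied in [9]. To our knowledge, none of this work decides whether an *unobservable* mode can be tracked through the disturbance that it shares with the observable ones.

The contributions are as follows.

- For disturbances with no discrete linear functional, including singular ones, the optimal MSE has the same order as the Kalman MSE whenever the latter grows exponentially. Divergence is also proved for hidden modes on the unit circle, if no visible mode lies there or the disturbance has an absolutely continuous component (Theorem 1).
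- For finite-valued disturbances and initial states, almost every plant with a visible unstable mode is a tree code (Proposition 3). With small sensor noise, the eavesdropper's total MSE is then bounded (Theorem 2). Protecting one direction at all noise levels consequently costs as much as protecting every unstable direction (Corollary 1).
- For a known initial state and almost every plant, the plaintext determines a discrete disturbance at every noise level if its entropy is below the visible instability. This threshold cannot be raised (Theorem 3).

The proofs use Mineka's coupling [10], a conditional version of the projection entropy of Feng and Hu [11], and parameter exclusion in the spirit of the transversality method [12]. For real power series with finitely many digit values, much finer results on exceptional parameters are given in [13].

**Notations:** For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants for all large $k$. The restriction of a map $F$ to a subspace $\mathcal V$ is $F|_{\mathcal V}$. Shannon entropy, differential entropy, mutual information, relative entropy, and total variation distance are written $H$, $h$, $I$, $\mathrm{KL}$, and $\mathrm{TV}$. Logarithms are natural. "Almost every $(A,B)$" refers to Lebesgue measure on the matrix entries.

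## II. Problem Formulation

### A. System Description

Consider
$$x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+\sigma v(k),\tag{1}$$
where $x(k)\in\mathbb R^n$, $w(k)\in\mathbb R^l$, $z(k)\in\mathbb R^m$, $\sigma>0$, and $(A,B)$ is stabilizable. The disturbances $w(k)$ are i.i.d. with law $\nu$ and finite covariance $Q>0$. The noises $v(k)$ are i.i.d. centered Gaussian with covariance $R>0$. The initial state has finite second moments, and $x(0)$, $w$, $v$ are independent. All parameters and laws are public.

Let $\mathcal X_{\rm u}$ and $\mathcal X_+$ be the spectral subspaces of $A$ for $|\lambda|\ge1$ and $|\lambda|>1$, respectively.

The sensor applies an invertible matrix $[L_{\rm c};L_{\rm e}]$ to $z(k)$ and encrypts the $m_{\rm c}$ components of $L_{\rm c}z(k)$. The user recovers $z(k)$ and loses nothing. The eavesdropper has only the plaintext
$$y(k)=C_{\rm e}x(k)+\sigma v_{\rm e}(k),\qquad C_{\rm e}=L_{\rm e}C,\quad v_{\rm e}=L_{\rm e}v.$$
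We normalize $L_{\rm e}RL_{\rm e}^{\rm T}=I$ and write $Y_k=(y(0),\dots,y(k-1))$ and $Y=(y(k))_{k\ge0}$.

Let $\mathcal N$ be the unobservable subspace of $(C_{\rm e},A)$, and let $(A_{\rm o},B_{\rm o},C_{\rm o})$ be the system induced on $\mathbb R^n/\mathcal N$. The eigenvalues of $A_{\rm o}$ are called *visible*, and those of $A|_{\mathcal N}$ *hidden*. The *visible instability* is
$$h_{\rm e}=\sum_{\lambda\text{ visible}}\log\max\{1,|\lambda|\},$$
with multiplicities counted.

### B. Problems of Interest

For $\varphi\in\mathbb R^n$, the eavesdropper's optimal MSE is
$$M_\varphi(k)=\mathrm E\big|\varphi^{\rm T}\big(x(k)-\mathrm E[x(k)\mid Y_k]\big)\big|^2 .$$
Let $M^{\rm lin}_\varphi(k)\ge M_\varphi(k)$ be the MSE of the Kalman predictor. It equals the optimal MSE in the Gaussian model with the same first two moments.

**Definition 1** (after [1]). The scheme achieves *$\varphi$-precise privacy* if $M_\varphi(k)\to\infty$.

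Put $\rho_\varphi=\lim_k\|\varphi^{\rm T}A^k|_{\mathcal N}\|^{1/k}$. If $\rho_\varphi>0$, the Jordan form gives an integer $d_\varphi\ge0$ such that
$$\|\varphi^{\rm T}A^k|_{\mathcal N}\|\asymp k^{d_\varphi}\rho_\varphi^k.\tag{2}$$
In this notation, [1, Theorem 3] states that $M^{\rm lin}_\varphi(k)\to\infty$ if and only if $\rho_\varphi\ge1$. We ask for which laws $\nu$ this condition still protects $\varphi$.

**Definition 2.** The law $\nu$ is *diffuse* if, for every $b\ne0$, the variable $b^{\rm T}w(0)$ is not concentrated on a countable set.

**Remark 1.** Revealing $x(0)$ can only help the eavesdropper, so lower bounds need only be proved for $x(0)=0$. This case is included in [1]. It isolates the privacy that the disturbance generates. If $x(0)$ has a density, its component in $\mathcal N$ already forces an MSE of order at least $k^{2d_\varphi}\rho_\varphi^{2k}$ for every $\nu$. The negative results of Section IV therefore need their restrictions on $x(0)$.

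## III. Diffuse Disturbances

We give the eavesdropper the additional observations
$$g(j)=w(j)+\tau\zeta(j),\qquad G=(g(j))_{j\ge0},$$
where $\tau>0$ and the $\zeta(j)$ are independent standard Gaussian vectors. For small $\tau$, the plaintext adds little more than $h_{\rm e}$ nats per step to $G$. We show that tracking the visible modes already takes $h_{\rm e}$ nats per step, and that any further expanding mode would take strictly more.

### A. Information carried by an unstable mode

**Lemma 1.** *Let $\nu$ be diffuse, let $(F,D)$ be reachable, and let $F$ have no eigenvalue in the open unit disk. Put $S_k=\sum_{j<k}F^{j}Dw(j)$, and let $\theta$ be an independent nondegenerate Gaussian vector. Then, for every vector $u$,*
$$\mathrm{TV}\big((G,S_k+\theta),\,(G,S_k+\theta+u)\big)\to0 .$$

*Proof:* See Appendix A. ∎

Reversing the first $k$ pairs $(w(j),g(j))$ shows that the same holds for $\sum_{j<k}F^{k-1-j}Dw(j)$.

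**Proposition 1.** *Let $\nu$ be diffuse, let $(F,D)$ be reachable, and let all eigenvalues of $F$ have modulus greater than one. Then $\xi=\sum_{j\ge0}F^{-j-1}Dw(j)$ satisfies*
$$I(w(0);\xi\mid G)\ge\log|\det F|\quad\text{for every }\tau>0.$$

*Proof:* See Appendix B. ∎

**Proposition 2.** *Let $x(0)=0$. There is a function $\Psi$, depending only on $(A_{\rm o},B_{\rm o},C_{\rm o})$, such that $\Psi(t)\downarrow h_{\rm e}$ as $t\downarrow0$ and, for every $\nu$,*
$$I(w(0);Y\mid G)\le\Psi(\tau/\sigma),\qquad I(w(0);Y)\le\Psi(\|Q\|^{1/2}/\sigma).$$

*Proof:* See Appendix C. ∎

### B. Privacy against every estimator

Let $\Pi_+$ be the spectral projection onto $\mathcal X_+$, let $A_+=A|_{\mathcal X_+}$, and put
$$\xi=\sum_{j\ge0}A_+^{-j-1}\Pi_+Bw(j).$$
In the model with $x(0)=0$, let $\mathcal U$ be the range of the covariance of $\xi-\mathrm E[\xi\mid Y]$. A linear functional of $\xi$ is determined by $Y$ exactly when it vanishes on $\mathcal U$.

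**Lemma 2.** *For every $\nu$, the following hold.*

*(a) The state modulo $\mathcal N$ can be estimated with bounded MSE. If $\rho_\varphi>1$, then $M_\varphi^{\rm lin}(k)=O(k^{2d_\varphi}\rho_\varphi^{2k})$.*

*(b) $\mathcal U$ is an $A$-invariant subspace of $\mathcal N\cap\mathcal X_+$.*

*(c) $M_\varphi(k)^{1/2}\ge c\|\varphi^{\rm T}A^k|_{\mathcal U}\|-O(k^n)$ for some $c>0$.*

*Proof:* See Appendix D. ∎

**Theorem 1.** *Let $\nu$ be diffuse, and let $L_{\rm e}$ and $\sigma$ be arbitrary.*

*(i) If $\rho_\varphi>1$, then*
$$M_\varphi(k)\asymp M_\varphi^{\rm lin}(k)\asymp k^{2d_\varphi}\rho_\varphi^{2k}.$$

*(ii) If $\rho_\varphi=1$, then $M_\varphi(k)\to\infty$, provided that either no visible eigenvalue has modulus one or $\nu$ has a nonzero absolutely continuous component.*

*Proof:* By Remark 1, we take $x(0)=0$ in the lower bounds.

*Part (i).* Let $(F,D)$ be the pair induced by $(A_+,\Pi_+B)$ on $\mathcal X_+/\mathcal U$. It is reachable because $(A,B)$ is stabilizable. The image $\bar\xi$ of $\xi$ in this quotient is a function of $Y$. Propositions 1 and 2 give
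$$\log|\det F|\le I(w(0);\bar\xi\mid G)\le I(w(0);Y\mid G)\le\Psi(\tau/\sigma).$$
Letting $\tau\to0$ yields $\log|\det F|\le h_{\rm e}$.

On the other hand, $\log|\det F|=h_{\rm e}+\log|\det F'|$, where $F'$ is induced by $A$ on $(\mathcal N\cap\mathcal X_+)/\mathcal U$. The last term is positive unless this quotient is trivial. Hence $\mathcal U=\mathcal N\cap\mathcal X_+$. The remaining spectral part of $\mathcal N$ contributes only polynomially to (2), so Lemma 2(a) and (c) prove the claim.

*Part (ii), no visible eigenvalue on the unit circle.* The visible state splits into a stable part and an expanding part $p$, say $p(j+1)=A_pp(j)+B_pw(j)$. The stable part is a convolution of $w$ with a summable kernel. For the expanding part,
$$p(j)=A_p^{j-k}p(k)-\sum_{j\le i<k}A_p^{j-1-i}B_pw(i).$$
Moreover, $p(k)$ is the image modulo $\mathcal N$ of the spectral component $x_{\rm u}(k)\in\mathcal X_{\rm u}$. Thus $Y_k$ equals
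$$T_k[w(0);\dots;w(k-1);x_{\rm u}(k)]$$
plus white Gaussian noise of variance $\sigma^2$, where $\sup_k\|T_k\|<\infty$.

Choose $\tau$ with $\tau\|T_k\|\le\sigma$ for all $k$, and let $\theta$ be centered Gaussian with covariance $\tau^2I$ on $\mathcal X_{\rm u}$. Without changing the joint law of $(w,Y_k)$, we may write
$$Y_k=T_k[g(0);\dots;g(k-1);x_{\rm u}(k)+\theta]+v',\tag{3}$$
where $v'$ is independent Gaussian with covariance $\sigma^2I-\tau^2T_kT_k^{\rm T}$.

Take $u\in\mathcal N\cap\mathcal X_{\rm u}$ with $\varphi^{\rm T}u=1$, and put
$$e_k=\varphi^{\rm T}(x_{\rm u}(k)+\theta)-\mathrm E[\varphi^{\rm T}x(k)\mid Y_k].$$
Shifting $x_{\rm u}(k)+\theta$ by $tu$ leaves (3) unchanged and shifts $e_k$ by $t$. By Lemma 1, $\mathrm{TV}(e_k,e_k+t)\to0$ for every real $t$. A bounded interval has arbitrarily many disjoint translates, so $|e_k|\to\infty$ in probability. The actual estimation error differs from $e_k$ by a term bounded in $L^2$. Hence $M_\varphi(k)\to\infty$.

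*Part (ii), absolutely continuous component.* Regard $\nu$ as a mixture of that component and a remainder. Split time into blocks of length $n$, counted backward from $k$, and reveal all noises in the incomplete block. Block $b$, with stacked disturbance $W_b$, contributes $A^{nb}\mathfrak CW_b$ to $x(k)$, where $\mathfrak C=[A^{n-1}B,\dots,B]$. Let $\mathcal W=\{W:\mathfrak CW\in\mathcal N\}$.

For each block, reveal its mixture labels and its noisy zero-state response. If all its labels are absolutely continuous, also reveal $W_b$ modulo $\mathcal W$. Otherwise reveal $W_b$ itself. These data determine the state modulo $\mathcal N$ at the start of each block, and hence determine $Y_k$.

The blocks remain conditionally independent. With a fixed positive probability, $W_b$ has a conditional density on a coset of $\mathcal W$. Since $\mathfrak C\mathcal W\supseteq\mathcal N\cap\mathcal X_{\rm u}$, there is $c>0$ such that
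$$M_\varphi(k)\ge c\sum_{b<\lfloor k/n\rfloor}\|\varphi^{\rm T}A^{nb}|_{\mathcal N\cap\mathcal X_{\rm u}}\|^2 .$$
The summands are bounded away from zero. ∎

**Remark 2.** For a scalar disturbance, an arbitrarily small non-atomic mass suffices in Theorem 1(i), even if it is carried by a Cantor set. Such a law has no density or Fisher information, so the usual entropy-power and Cramér–Rao bounds do not apply to it.

## IV. Discrete Disturbances

A visible unstable mode amplifies every past disturbance. If the disturbance is discrete, the eavesdropper can use this amplification to decode it and then simulate the hidden modes.

### A. An all-or-nothing law for finite alphabets

In this subsection, $w(k)$ and $x(0)$ take values in finite sets $\mathbb W$ and $\mathbb X$. Define
$$\mathbb D=\mathbb W-\mathbb W,\qquad \mathbb I=\big((\mathbb X-\mathbb X)\setminus\{0\}\big)\cup B(\mathbb D\setminus\{0\}).$$
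An *error path* is a solution of
$$\Delta(j+1)=A\Delta(j)+B\epsilon(j),\qquad\Delta(0)\in\mathbb I,\quad\epsilon(j)\in\mathbb D.$$
It describes the difference of two possible trajectories from the moment they separate. A *predictor* is a map $\pi:\mathbb D^n\to\mathbb D$. It *fails* at $j\ge n$ if $\epsilon(j)\ne\pi(\epsilon(j-n),\dots,\epsilon(j-1))$.

**Lemma 3.** *For almost every $(A,B)$, the eigenvalues of $A$ are simple and off the unit circle, and each eigenvalue $\lambda$ with $|\lambda|>1$ and unit left eigenvector $\psi$ has the following properties.*

*(G1) $\sum_{j\ge0}\lambda^{-j}\psi^{\rm T}B\delta(j)\ne0$ for every nonzero, eventually periodic sequence $\delta$ in $\mathbb D-\mathbb D$.*

*(G2) For every predictor $\pi$, there are $\alpha>0$ and $d_0$ such that $|\psi^{\rm T}\Delta(d)|\ge|\lambda|^{d/2}$ for every $d\ge d_0$ and every error path on which $\pi$ fails at most $\alpha d$ times before $d$.*

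*Proof:* See Appendix E. ∎

These properties do not involve $C_{\rm e}$. One null set therefore serves for all sensors and encryption matrices.

**Proposition 3.** *Let $(A,B)$ be as in Lemma 3, and suppose that $C_{\rm e}\mathcal X_{\rm u}\ne\{0\}$. There are $c>0$ and $d_1$ such that every error path satisfies*
$$\mathcal E_d:=\sum_{j<d}\|C_{\rm e}\Delta(j)\|^2\ge cd\qquad(d\ge d_1).$$

*Proof:* See Appendix F. ∎

This is the Euclidean form of the distance property that defines a tree code [7].

**Theorem 2.** *Let $w(k)$ and $x(0)$ be finite-valued. For almost every $(A,B)$, the following hold for all $C$, $R$, and $L_{\rm e}$.*

*(i) If $C_{\rm e}\mathcal X_{\rm u}\neq\{0\}$, there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$,*
$$\sup_k\mathrm E\big\|x(k)-\mathrm E[x(k)\mid Y_k]\big\|^2<\infty.$$
*Detectability of $(C_{\rm e},A)$ is not required.*

*(ii) If $C_{\rm e}\mathcal X_{\rm u}=\{0\}$, then $M_\varphi(k)\to\infty$ for every $\sigma$ and every $\varphi$ not orthogonal to $\mathcal X_{\rm u}$.*

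*Proof: Part (i).* At time $k$, choose the element of $\mathbb X\times\mathbb W^k$ whose trajectory $\hat x$ minimizes $\sum_{j<k}\|y(j)-C_{\rm e}\hat x(j)\|^2$.

Suppose that $\hat x$ first differs from $x$ at time $k-d$. From that time on, their difference is an error path. Hence $\|\hat x(k)-x(k)\|=O(\kappa^d)$ with $\kappa=1+\|A\|$, uniformly in $k$.

Given the true trajectory, at most $|\mathbb X||\mathbb W|^{d+1}$ trajectories first differ from it at time $k-d$. By the Gaussian tail bound, each fits the data at least as well as the truth with probability at most $\exp(-\mathcal E_d/8\sigma^2)$. Proposition 3 gives
$$\mathrm E\|\hat x(k)-x(k)\|^2\le c_1+c_1\sum_{d\ge d_1}\big(\kappa^2|\mathbb W|e^{-c/8\sigma^2}\big)^d,\tag{4}$$
where $c_1$ does not depend on $k$. The series converges for small $\sigma$.

*Part (ii).* Take $x(0)=0$. The visible system is stable, so (3) holds without its last argument. Thus $Y_k$ can be generated from $G$ and independent noise, and
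$$M_\varphi(k)\ge\sum_{j<k}\varphi^{\rm T}A^jB\bar QB^{\rm T}(A^j)^{\rm T}\varphi,\qquad\bar Q=\mathrm E\,\mathrm{Cov}(w(0)\mid g(0)).$$
The conditional law of $w(0)$ is equivalent to $\nu$, so $\bar Q>0$. For a stabilizable pair, this open-loop variance diverges whenever $\varphi$ is not orthogonal to $\mathcal X_{\rm u}$ [1, Proposition 4]. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\varphi$ not be orthogonal to $\mathcal X_{\rm u}$. The least $m_{\rm c}$ for which one scheme achieves $\varphi$-precise privacy at every $\sigma>0$ is $\dim C\mathcal X_{\rm u}$.*

*Proof:* By Theorem 2, a scheme does so exactly when $\ker L_{\rm e}$, which has dimension $m_{\rm c}$, contains $C\mathcal X_{\rm u}$. ∎

**Remark 3.** For the same plants with a diffuse disturbance, Theorem 1 shows that $m_{\rm c}\le2$ suffices: one hides a single real mode or conjugate pair. The number in Corollary 1 can be as large as $n$. As in [1], the eavesdropper knows the model exactly, and no limit is placed on the complexity of its estimator.

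### B. An entropy threshold

We now allow countable alphabets and arbitrary sensor noise.

**Theorem 3.** *Let $x(0)=0$, and let $\nu$ be concentrated on a countable set, with entropy $H<\infty$.*

*(i) For almost every $(A,B)$, every plaintext with $h_{\rm e}>H$, and every $\sigma$, the sequence $w$ is almost surely a function of $Y$. Moreover, $M_\varphi(k)/M_\varphi^{\rm lin}(k)\to0$ whenever $\rho_\varphi>1$.*

*(ii) Fix any visible system with $h_{\rm e}<H$. Adjoin a hidden mode $x_{\rm h}(k+1)=\mu x_{\rm h}(k)+b^{\rm T}w(k)$, where $b^{\rm T}$ is injective on the atoms of $\nu$. There is $\sigma_1$ such that, for all but countably many real $\mu$ with $|\mu|>1$ and all $\sigma\ge\sigma_1$, the optimal and Kalman MSEs of $x_{\rm h}(k)$ are both of order $\mu^{2k}$.*

*Proof: Part (i).* Use eigenvalues and eigenvectors as coordinates, as in Appendix E. Fix the left eigenvectors $\psi_i$ and the matrix $B$ so that each $\psi_i^{\rm T}B$ is injective on the atoms. This excludes a null set.

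Fix a candidate set of visible expanding modes, taking one representative from each conjugate pair. Put $t_i=1/\lambda_i$, and let $\kappa_i=1$ for a real mode and $\kappa_i=2$ for a pair. By countability, it suffices to treat a region $|t_i|\le r_i<1$ for which
$$e^{H+\eta}\prod_ir_i^{\kappa_i}<1\quad\text{for some }\eta>0.\tag{5}$$

Let $\mathbb T_N$ consist of the sequences of atoms such that $\|w(j)\|\le N+j$ for all $j$ and every prefix of length $k\ge N$ has probability at least $e^{-k(H+\eta)}$. It has at most $e^{k(H+\eta)}$ such prefixes and is compact in the product of discrete topologies. By the strong law and the Borel–Cantelli lemma, $\mathbb T=\bigcup_N\mathbb T_N$ has probability one.

Fix $w\in\mathbb T$. Call $(t_i)$ *bad* if there is $w'\in\mathbb T\setminus\{w\}$ such that, for every $i$, the series
$$f_i(t)=\sum_{j\ge0}\psi_i^{\rm T}B\,(w(j)-w'(j))\,t^j$$
vanishes at $t_i$. No $f_i$ vanishes identically. There are therefore integers $N$ and $0\le m_i\le N$ with $w,w'\in\mathbb T_N$ and
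$$f_i^{(m_i)}(t_i)=0,\qquad|f_i^{(m_i+1)}(t_i)|\ge2/N.$$

Fix these integers, and let $p_i$ be the $m_i$-th derivative of the truncation of $f_i$ to $j<k$. For large $k$, uniformly in $w'$ and $(t_i)$,
$$|p_i(t_i)|\le s_i=O(k^{N+1}r_i^k),\qquad|p_i'(t_i)|\ge1/N.$$
A nonconstant polynomial of degree less than $k$ is at most $k$-to-one. By change of variables, these inequalities confine $t_i$ to a set of length or area at most $4k(Ns_i)^{\kappa_i}$. Multiply over $i$ and sum over the prefixes of $w'$. By (5), the total tends to zero. Taking the union over $N$ and $(m_i)$ shows that the bad parameters form a null set.

The set of bad pairs $(w,(t_i))$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $(t_i)$, the map
$$w\mapsto\Big(\sum_j\psi_i^{\rm T}Bw(j)t_i^{j+1}\Big)_i=(\psi_i^{\rm T}\xi)_i$$
is thus injective on a Borel set of probability one, where it has a Borel inverse. Its value is a function of $Y$ by Lemma 2(b). Hence $w$ and $\xi$ are functions of $Y$.

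Martingale convergence now gives $\mathrm E[\xi\mid Y_k]\to\xi$ in $L^2$. A hidden mode with eigenvalue $|\mu|>1$ therefore has MSE $o(|\mu|^{2k})$, and it enters $\varphi^{\rm T}x$ only if $|\mu|\le\rho_\varphi$. All other modes have at most polynomial MSE. Thus $M_\varphi(k)=o(\rho_\varphi^{2k})$. Theorem 1(i), applied to the Gaussian model, gives $M_\varphi^{\rm lin}(k)\asymp\rho_\varphi^{2k}$.

*Part (ii).* By Proposition 2, choose $\sigma_1$ at which $I(w(0);Y)<H$. Then $b^{\rm T}w(0)$ is not a function of $Y$. The plaintext does not depend on $\mu$, so
$$\sum_{j\ge0}\mu^{-j-1}b^{\rm T}\big(w(j)-\mathrm E[w(j)\mid Y]\big)$$
is a nonzero power series in $1/\mu$ with bounded coefficients in $L^2$. It has at most countably many zeros in $|\mu|>1$. For every other $\mu$, the optimal MSE of $x_{\rm h}(k)$ is at least of order $\mu^{2k}$. Increasing $\sigma$ cannot decrease it. The open-loop variance gives the matching upper bound. ∎

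## V. Examples

Let $A=\mathrm{diag}(3,2)$, $B=[1;1]$, $C=R=I$, and $x(0)=0$.

### A. Failure and restoration of privacy

Take $\varphi=[0;1]$ and encrypt the second measurement, so that $L_{\rm e}=[1,0]$. This is an instance of the design in [1], and $M_\varphi^{\rm lin}(k)\asymp4^k$.

Suppose that $w(k)=\pm1$. The first coordinate of an error path satisfies $|\Delta_1(0)|=2$ and $|\Delta_1(j+1)|\ge3|\Delta_1(j)|-2$. Hence $|\Delta_1(j)|\ge3^j+1$ and $\mathcal E_d\ge9^{d-1}$. With this distance, the union bound leading to (4) converges for every $\sigma$. The eavesdropper tracks both states with bounded MSE at every noise level.

Now add to each $w(k)$ an independent Cantor-distributed term of arbitrarily small amplitude. Theorem 1 restores $M_\varphi(k)\asymp4^k$.

### B. An exceptional plant

Take $\varphi=[1;0]$, $L_{\rm e}=[0,1]$, and $w(k)$ uniform on $\{-1,0,1\}$. The initial words $(1,-1)$ and $(0,1)$ both give $x_2(2)=1$, but they give $x_1(2)=2$ and $x_1(2)=1$. Only the noisy sample $y(1)$ distinguishes them, even if all later disturbances are revealed. Hence $M_\varphi(k)\asymp9^k$ for every $\sigma$, although an unstable mode is visible. The null set in Theorem 2 cannot be omitted.

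## VI. Conclusion

For diffuse disturbances, hiding an exponentially unstable mode protects it against every estimator at the Gaussian rate. For finite-valued disturbances and initial states, almost every plant must hide all its unstable modes to remain private at all noise levels. Two cases are not settled here. One is a singular diffuse disturbance when $\rho_\varphi=1$ and a visible eigenvalue also lies on the unit circle. The other is the general non-diffuse law of infinite entropy.

## Appendix

### A. The proof of Lemma 1

Let $\delta_{m,k}(u)$ be the distance in the lemma with $S_k$ replaced by $\sum_{m\le j<k}F^jDw(j)$. Given $G$, the summands are independent, so adding one cannot increase the distance. Hence $\delta_m=\lim_k\delta_{m,k}$ exists, and $\delta_m\le\delta_{m+1}$. Each $\delta_m$ is even and subadditive, and $\delta_m(u)\le\min\{1,L\|u\|\}$, where $L$ depends only on the law of $\theta$.

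Let $\mathbb V$ be the set of $u$ with $\delta_m(u)=0$ for all $m$ and all nondegenerate Gaussian $\theta$. It is a closed subgroup. By stationarity, $\delta_m(u)$ computed with $\theta$ equals $\delta_{m+1}(Fu)$ computed with $F\theta$. Thus $F\mathbb V=\mathbb V$.

The largest subspace $\mathcal V\subseteq\mathbb V$ is therefore $F$-invariant. Write $|u|=\mathrm{dist}(u,\mathcal V)$. A closed subgroup of a Euclidean space is discrete modulo its largest subspace. So, for some $\eta>0$, no $u\in\mathbb V$ has $0<|u|\le\eta$. We assume that $\mathcal V$ is proper and construct such a $u$.

*Step 1: Exchangeable moves.* A *move* is a triple $(w,w',g)$ whose law is symmetric in $w,w'$ and for which $(w,g)$ has the law of $(w(0),g(0))$. We claim that there are $a>0$ and moves $(w_j,w_j',g_j)$ such that $X_j=F^jD(w_j'-w_j)$ satisfies
$$\sum_j\Pr(a\le|X_j|\le\eta)=\infty.\tag{6}$$

Partition $\mathbb R^l$ into cubes of diameter $r$. Draw $w'$ as a conditionally independent copy of $w$, given $g$ and the cube containing $w$. This is a move, and $e=w'-w$ has $\|e\|\le r$.

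By reachability, the range of $D$ is not contained in $\mathcal V$. Hence there is $b\ne0$ such that $|De|=0$ implies $b^{\rm T}e=0$. Let $p_0>0$ be the non-atomic mass of $b^{\rm T}w$. The conditional law of $w'$ is absolutely continuous with respect to $\nu$, so $\Pr(|De|\ne0)\ge p_0$ for every $r$. Whenever $|De|\ne0$, the spectral assumption gives $\inf_j|F^jDe|>0$.

Let $\mathcal B$ be the subspace of vectors $e$ for which $|F^jDe|$ is bounded. On $\mathcal B$, we have $\sup_j|F^jDe|\le c_0\|e\|$ for some $c_0>0$. There are two cases.

- If $\Pr(e\in\mathcal B,\ |De|\ne0)>0$ for some $r\le\eta/c_0$, use this move for every $j$. Then (6) holds for small $a$.
- Otherwise, $\Pr(e\notin\mathcal B)\ge p_0$ for all small $r$. Given $j_0$, choose $r$ so small that $|F^{j_0}De|\le\eta$. If $e\notin\mathcal B$, the sequence $|F^jDe|$ visits $[\eta/\|F\|,\eta]$ at some $j\ge j_0$. With $a=\eta/\|F\|$, some finite block starting at $j_0$ thus contributes at least $p_0/2$ to (6). Concatenating such blocks proves the claim.

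By compactness modulo $\mathcal V$, there is $u$ with $a\le|u|\le\eta$ and
$$\sum_j\Pr(|X_j-u|<\varepsilon)=\infty\quad\text{for every }\varepsilon>0.$$

*Step 2: Coupling.* Fix $m$, $\theta$, an integer $J$, and $\varepsilon<a$. Take the moves independently for $j\ge m$. Cancel a move, by setting $w_j'=w_j$, unless $|X_j-u|<\varepsilon$ or $|X_j+u|<\varepsilon$. This rule preserves symmetry. Infinitely many moves survive almost surely, and their signs are independent and fair.

Once these signs sum to $-1$, or $J$ moves have survived, cancel all later moves. The pairs $(w_j',g_j)$ remain i.i.d. with the correct law. Put $U_k=u+\sum_{m\le j<k}X_j$, using the modified moves. Conditioning on the moves before time $k$ gives
$$\delta_m(u)\le\mathrm E\,\delta_k(U_k)\le\mathrm E\min\{1,L|U_k|\},$$
where the second inequality uses $\delta_k=0$ on $\mathcal V$.

Let $q_J$ be the probability that a simple random walk avoids $-1$ for $J$ steps. Outside an event of probability $q_J$, we eventually have $|U_k|\le J\varepsilon$. Therefore $\delta_m(u)\le q_J+LJ\varepsilon$. Letting $\varepsilon\to0$ and then $J\to\infty$ shows that $u\in\mathbb V$, a contradiction. ∎

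### B. The proof of Proposition 1

Let $\theta,\theta'$ be independent centered Gaussian vectors with covariances $\Sigma=\sum_{j\ge1}F^{-j}(F^{-j})^{\rm T}$ and $I$. Then $F\theta$ has the law of $\theta+\theta'$. Put $\Phi_k=h(F^k\xi+\theta\mid G)$, which is finite. Stationarity gives
$$I(w(0);\xi\mid G)\ge I(w(0);F^k\xi+\theta\mid G)=\Phi_k-\Phi_{k-1}.$$
A change of variables gives
$$\Phi_{k-1}+\log|\det F|=h(F^k\xi+\theta+\theta'\mid G)=\Phi_k+\iota_k,$$
where $\iota_k=I(\theta';F^k\xi+\theta+\theta'\mid G)$. It remains to show that $\iota_k\to0$.

Let $P_{k,u}$ be the law of $(G,F^k\xi+\theta+u)$. Then $\iota_k\le\mathrm E\,\mathrm{KL}(P_{k,\theta'}\|P_{k,0})$. Fix $u$ and put $f_k=dP_{k,u}/dP_{k,0}$, with norms taken under $P_{k,0}$.

Given $G$, the vector $F^k\xi$ is $\sum_{j<k}F^{k-1-j}Dw(j)$ plus an independent term. Lemma 1 therefore gives $\|f_k-1\|_1\to0$. Data processing from the Gaussian shift gives
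$$\|f_k\|_2^2\le e^{u^{\rm T}\Sigma^{-1}u},\qquad\mathrm{KL}(P_{k,u}\|P_{k,0})\le\tfrac12u^{\rm T}\Sigma^{-1}u.$$
Since $t\log t-t+1\le|t-1|^{3/2}$ for $t\ge0$, the Cauchy–Schwarz inequality yields
$$\mathrm{KL}(P_{k,u}\|P_{k,0})\le\|f_k-1\|_1^{1/2}\|f_k-1\|_2\to0.$$
Dominated convergence gives $\iota_k\to0$. ∎

### C. The proof of Proposition 2

If $C_{\rm e}=0$, take $\Psi=0$. Otherwise, the numbers $a_k=I(w(0);Y_{k+1}\mid G)$ increase to $I(w(0);Y\mid G)$. The chain rule and time invariance give
$$\sum_{i=1}^ka_i=I(w(0),\dots,w(k-1);Y_{k+1}\mid G)=h(Y_{k+1}\mid G)-(k+1)h(\sigma v_{\rm e}(0)).$$
Subtracting the response to $g$ shows that $h(Y_{k+1}\mid G)\le h(Y^\circ_{k+1})$, where $Y^\circ$ is the plaintext generated by the Gaussian disturbance $w^\circ=-\tau\zeta$.

Choose $K$ so that $A_K=A_{\rm o}-KC_{\rm o}$ is nilpotent. The residual of the corresponding observer is a causal transform of $Y^\circ$ with unit Jacobian. With $q$ denoting the delay, it equals $W_1(q)w^\circ+\sigma W_2(q)v_{\rm e}$, where
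$$W_1=qC_{\rm o}(I-qA_K)^{-1}B_{\rm o},\qquad W_2=I-qC_{\rm o}(I-qA_K)^{-1}K.$$
Both matrices are polynomial, and $\det W_2(q)=\det(I-qA_{\rm o})$.

Extending the noises to negative times adds an independent term and cannot decrease the entropy. A stationary Gaussian process with spectral density $S$ and integrable $\log\det S$ has entropy rate $\frac1{4\pi}\int_{-\pi}^{\pi}\log\det(2\pi eS)\,d\omega$ [14]. The first bound therefore holds with
$$\Psi(t)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\big(t^2W_1W_1^*+W_2W_2^*\big)(e^{\mathrm i\omega})\,d\omega .$$
Monotone convergence and Jensen's formula give $\Psi(t)\downarrow h_{\rm e}$.

For the second bound, omit $G$. Since Gaussian vectors maximize entropy under a covariance bound, the same argument applies with a Gaussian $w^\circ$ of covariance $\|Q\|I$. ∎

### D. The proof of Lemma 2

(a) Use an observer whose gain stabilizes the error modulo $\mathcal N$. The component of its error in $\mathcal N^\perp$ is bounded in $L^2$. The component in $\mathcal N$ evolves by $A|_{\mathcal N}$ with an input bounded in $L^2$. The error along $\varphi$ thus has $L^2$ norm $O(1+\sum_{i\le k}\|\varphi^{\rm T}A^i|_{\mathcal N}\|)$. Now apply (2).

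(b) Let $x(0)=0$. The difference $A^k\xi-\Pi_+x(k)$ has the law of $\xi$. If $\hat x$ is the observer in (a), then $A_+^{-k}\Pi_+\hat x(k)\to\xi$ in $L^2$ modulo $\mathcal N\cap\mathcal X_+$. Hence $\mathcal U\subseteq\mathcal N\cap\mathcal X_+$.

For invariance, write $\xi=A_+^{-1}(\Pi_+Bw(0)+\xi')$. Let $Y'$ be the plaintext of the system restarted from zero at time one. Then $(\xi',Y')$ is a copy of $(\xi,Y)$ independent of $(w(0),v_{\rm e}(0))$, and $Y$ is a function of $(w(0),v_{\rm e}(0),Y')$. Suppose that $\psi^{\rm T}\xi$ is a function of $Y$. Fixing a typical value of $(w(0),v_{\rm e}(0))$ shows that $\psi^{\rm T}A_+^{-1}\xi'$ is a function of $Y'$. Thus $A_+^{-1}\mathcal U\subseteq\mathcal U$, and equality follows by dimension.

(c) For $x(0)=0$, the difference $x(k)-A^k\xi$ has $L^2$ norm $O(k^n)$. Conditioning on $Y$ instead of $Y_k$ gives
$$M_\varphi(k)^{1/2}\ge\big\|\varphi^{\rm T}A^k(\xi-\mathrm E[\xi\mid Y])\big\|_{L^2}-O(k^n).$$
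The covariance of $\xi-\mathrm E[\xi\mid Y]$ is positive definite on $\mathcal U$. Remark 1 extends the bound to every initial law. ∎

### E. The proof of Lemma 3

Almost every $A$ has simple eigenvalues off the unit circle. Near such a matrix, the eigenvalues and normalized eigenvectors are smooth coordinates. Fix the eigenvectors and $B$ so that $\psi^{\rm T}$ is nonzero on $(\mathbb X-\mathbb X)\setminus\{0\}$ and $\psi^{\rm T}B$ is nonzero on $(\mathbb D-\mathbb D)\setminus\{0\}$. This excludes a null set. By Fubini's theorem, it suffices to show that the exceptional $\lambda$ form a null set in $\mathbb R$ for a real mode, or in $\mathbb C$ for a conjugate pair.

Property (G1) excludes only the zeros of countably many nonzero rational functions.

For (G2), put $t=1/\lambda$, and fix $\pi$ and $0<r<r_1<r_2<1$. We have
$$\lambda^{-d}\psi^{\rm T}\Delta(d)=f(t):=\psi^{\rm T}\Delta(0)+\sum_{j<d}\psi^{\rm T}B\epsilon(j)t^{j+1}.$$
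These polynomials are uniformly bounded on $|t|\le r_2$, and $|f(0)|$ is uniformly bounded below. By Jensen's formula, each has at most $J$ zeros $t_i$ in $|t|\le r_1$, for a fixed $J\ge1$.

The quotient $f_1=f/\prod_i(t-t_i)$ is uniformly bounded on $|t|\le r_2$ by the maximum principle. It has no zero in $|t|\le r_1$, and $|f_1(0)|\ge|f(0)|$. Harnack's inequality gives a uniform bound $|f_1|\ge c>0$ on $|t|\le r$. For large $d$, the set
$$\{|t|\le r:|f(t)|<r^{d/2}\}$$
is therefore covered by $J$ disks of radius $O(r^{d/(2J)})$.

The number of error paths of length $d$ with at most $\alpha d$ failures is at most
$$|\mathbb I||\mathbb D|^n\sum_{i\le\alpha d}\binom di|\mathbb D|^i.$$
For small $\alpha$, this is $O(r^{-d/(4J)})$. The measures of the exceptional sets are then summable in $d$. The Borel–Cantelli lemma gives (G2) for almost every $|t|\le r$. Finally, let $r\uparrow1$ along a sequence and use that there are finitely many predictors. ∎

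### F. The proof of Proposition 3

Let $\lambda$ be a visible eigenvalue with $|\lambda|>1$. Its left eigenvector $\psi$ annihilates $\mathcal N$, so $\psi^{\rm T}$ is a linear combination of the rows of $C_{\rm e},\dots,C_{\rm e}A^{n-1}$. Every trajectory with inputs in the finite set $\mathbb D-\mathbb D$ therefore satisfies
$$|\psi^{\rm T}\Delta(j+n)|\le c_1\Big(1+\sum_{i<n}\|C_{\rm e}\Delta(j+i)\|\Big).\tag{7}$$

Write $\det(sI-A)=\sum_{i=0}^na_is^i$. By the Cayley–Hamilton theorem, there are matrices $N_i$ such that
$$u_\epsilon(j):=\sum_{i=0}^{n}a_iC_{\rm e}\Delta(j+i)=\sum_{i=0}^{n-1}N_i\epsilon(j+i).\tag{8}$$
The right side takes finitely many values. Hence $u_\epsilon(j)\ne0$ for at most $c_2\mathcal E_d$ indices $0\le j<d-n$.

Put $L=|\mathbb D-\mathbb D|^n$. Suppose that a sequence $\delta$ in $\mathbb D-\mathbb D$ vanishes at negative times and has $u_\delta=0$ on $[-n,L]$. We claim that $\delta(0)=0$.

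Two of the length-$n$ windows of $\delta$ starting in $[0,L]$ coincide. Repeating the segment between their starting points gives an eventually periodic sequence $\delta'$ with $\delta'(0)=\delta(0)$ and $u_{\delta'}\equiv0$. Since $a_n=1$, equation (8) shows that the zero-state output of $\delta'$ vanishes identically. By (7), the corresponding $\psi^{\rm T}\Delta(j)$ is bounded. Dividing by $\lambda^{j-1}$ and letting $j\to\infty$ gives $\sum_j\lambda^{-j}\psi^{\rm T}B\delta'(j)=0$. Property (G1) proves the claim.

Apply the claim to the difference of two input segments. It shows that, whenever $u_\epsilon=0$ on $[j-n,j+L]$, the symbol $\epsilon(j)$ is determined by the preceding $n$ symbols. This defines a predictor, extended arbitrarily to the remaining arguments. On every error path, it fails at most $(n+L+1)(c_2\mathcal E_d+1)$ times before $d$.

Take $\alpha$ from (G2) for this predictor. If $c$ is small and $d$ is large, then $\mathcal E_d<cd$ implies at most $\alpha d$ failures. Property (G2) and (7) would then give
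$$|\lambda|^{d/2}\le c_1\big(1+\sqrt{ncd}\big),$$
which is false for large $d$. ∎
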